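# Concentration of Gradient-based Learning in Large Gaussian Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies the *stochastic projected gradient* (SPG) algorithm with a constant step-size in zero-sum matrix games. These games have no strong monotonicity, and they are the standard example in which gradient play fails to approach equilibrium. We show that this failure disappears in large games with independent Gaussian payoffs. Consider an $n\times n$ game of this kind, a step-size $\gamma$, and any unbiased oracle of variance at most $\sigma^2$, with $\gamma\sqrt n(1+\sigma^2)\le\theta$ for a small fixed $\theta$. With probability tending to one as $n\to\infty$, the mean $\ell^1$ distance to the Nash equilibrium under every invariant measure of SPG is at most $\theta^{1/3}$ times a power of $\log(1/\theta)$. No averaging, optimism or regularization is used. The exponent $1/3$ is sharp: we prove a lower bound that matches up to logarithms for isotropic Gaussian noise with $\sigma\ge1$. The source of the concentration is the projection step, which dissipates energy through the many actions that are close to entering or leaving the equilibrium's support.**

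## I. Introduction

The simplest rule for learning in a game is to step along a noisy payoff gradient and project back onto the set of strategies. With a constant step-size, the resulting sequence of play is a Markov chain, and its long-run behavior is described by its invariant measures. Lotidis, Mertikopoulos, Bambos and Blanchet [1] showed that, in a $\lambda$-strongly monotone game, the invariant measure is unique for small $\gamma$ and concentrates within distance $O(\sqrt{\gamma/\lambda})$ of the Nash equilibrium.

Zero-sum matrix games have $\lambda=0$. Their gradient field is a pure rotation, so both the noise and the discretization push play outward. Indeed, in a fixed generic game with a mixed equilibrium and Gaussian noise, the invariant measures do not concentrate even as $\gamma\to0$ (Proposition 1 below). However, the games that are solved by gradient methods have many actions, which leads to the question:

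*Does plain gradient play concentrate at equilibrium in a typical large zero-sum game, and if so, at what scale?*

For Gaussian games, we show that it does, at the scale $\theta^{1/3}$, where $\theta$ is the normalized step-size of the abstract.

The following heuristic explains the exponent. Rescale strategies so that their entries are of order one. A fraction of order $r$ of the actions then have equilibrium weight, or payoff deficit, positive but below $r$. An oscillation of amplitude $r$ drives these actions in and out of the support, and the projection removes energy from each at rate $r^2$. The total loss $r^3$ must balance the input $\theta$. The difficulty is that the stationary state depends on the payoff matrix. It could therefore avoid these actions, or focus its energy on a small moving set of coordinates. Most of the proof is devoted to excluding this.

***Our contributions and related work:*** Theorem 1 gives a dimension-free concentration bound for all invariant measures, and for the mean occupation measure from any initial state. It needs only a second-moment bound on the noise and covers deterministic play. Theorem 2 shows that the exponent cannot be improved.

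Earlier concentration results for constant step-sizes rest on some form of curvature or contraction [1]–[4]; nonstandard scalings at flat minima are studied in [5]. In zero-sum games, the known results for unmodified learning rules are largely negative. Regularized learning is recurrent or moves toward the boundary [6]–[8], and with noise it does not concentrate near an interior equilibrium [9]. In unconstrained bilinear games, even stochastic extragradient has an error that does not vanish with the step-size [10].

The closest positive result is due to Wang and Chizat [11], who show that a nonzero symmetric part of the Jacobian generically gives local convergence. In our setting that part is zero. The smoothed analysis of [12] treats randomly perturbed matrix games, but for methods that converge in every such game. To our knowledge, concentration of plain projected gradient play in large zero-sum games has not been shown before.

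Several ingredients are borrowed. The shape of the equilibrium (Lemma 2) was predicted in [13] and studied rigorously in [14], [15]; we prove the version we need. A cubic law for near-optimal solutions of random optimization problems appears in [16]. Proposition 3 adapts Maurey's sampling method, as used for restricted isometries in [17], [18]. Proposition 4 uses the frequency-domain approach to observability, as in [19].

***Paper outline:*** Section II fixes the setting and recalls standard tools. Section III introduces the dynamics. Section IV states and proves the results.

## II. Preliminaries

***Matrix games:*** Two players choose $x_1,x_2$ in the unit simplex of $\mathbb R^n$, with payoffs $u_1=x_1^\top Ax_2=-u_2$. The space of profiles is $\mathcal X$, and the gradient field is $v(x)=(Ax_2,-A^\top x_1)$.

Outside a Lebesgue-null set of matrices, the game is *nondegenerate* (cf. [20]): it has a unique equilibrium $x^*$, the supports $\mathcal S_1,\mathcal S_2$ have the same size $k$, and all other actions are strictly suboptimal against $x^*$. We write $\nu$ for the value and $\mathcal S\subset\{1,\dots,2n\}$ for the joint support.

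***Conventions:*** We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. The letters $c,C$ denote positive absolute constants that may change from line to line. "W.h.p." means with probability tending to one over $A$ as $n\to\infty$, with $\theta$ fixed.

***Gaussian tools:*** Let $\Gamma$ be a standard Gaussian matrix and $\mathsf g,\mathsf g'$ independent standard Gaussian vectors. For a bounded set $K$, let $\mathsf w(K)=\mathbb E\sup_K|\langle\mathsf g,y\rangle|$ and $\operatorname{rad}K=\sup_K|y|$. We use the following facts.

1) *Concentration* [21], [22]. A 1-Lipschitz function of $\Gamma$ deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$. For Haar measure on $SO(d)\times SO(d)$ with the Frobenius metric, the bound is $2e^{-cdt^2}$.

2) *Deviation inequality* [21, Ch. 11]. If $h$ is subadditive, positively homogeneous and $|h|\le b|\cdot|$, then $\mathbb E\sup_K|h(\Gamma y)-\mathbb Eh(\Gamma y)|\le Cb\,\mathsf w(K)$.

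3) *Chevet's inequality* [21, Ch. 8]. $\mathbb E\sup_{K\times K'}|y^\top\Gamma y'|\le C(\mathsf w(K)\operatorname{rad}K'+\mathsf w(K')\operatorname{rad}K)$.

4) *Gordon's inequality* [23]. Over compact sets of unit vectors, and for continuous $\psi$,
$$\mathbb E\min_x\max_y[x^\top\Gamma y+\psi(y)]\ge\mathbb E\min_x\max_y[\langle\mathsf g,x\rangle+\langle\mathsf g',y\rangle+\psi(y)].$$

5) *Quarter-circle law* [24]. For $\Gamma$ of size $d\times d$, the empirical law of the singular values of $\Gamma/\sqrt d$ lies outside a given weak neighborhood of the quarter-circle law with probability $e^{-\Omega(d^2)}$.

Facts 2–4 are turned into high-probability statements by Fact 1 without further mention. Finally, thresholding the entries of $\mathsf g$ shows that
$$K_\epsilon=\{y\in\mathbb R^n:|y|\le1,\ |y|_1\le\epsilon\sqrt n\}\quad\text{has}\quad\mathsf w(K_\epsilon)\le C\epsilon\sqrt{n\log(2+1/\epsilon)}.$$

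## III. Learning Dynamics

With $\Pi$ the Euclidean projection onto $\mathcal X$, the algorithm is
$$X_{t+1}=\Pi\big(X_t+\gamma(v(X_t)+U_t)\big).\tag{SPG}$$

***Assumption 1:*** The entries of $A$ are independent standard Gaussians. The matrix is drawn once, and expectations along the sequence of play are conditional on it.

***Assumption 2:*** With $\mathcal F_t$ the history up to time $t$, we have $\mathbb E[U_t\mid\mathcal F_t]=0$ and $\mathbb E[|U_t|^2\mid\mathcal F_t]\le\sigma^2$.

***Markovian structure:*** If $U_t=U(X_t,\omega_t)$ with i.i.d. seeds $\omega_t$, then (SPG) is a Markov chain. It has an invariant measure whenever it is Feller, as in [1]. We do not need uniqueness. The *Gaussian oracle* is the case where the $U_t$ are i.i.d. $N(0,\frac{\sigma^2}{2n}I)$.

***Rescaled dynamics:*** Put
$$z_t=nX_t,\quad z^*=nx^*,\quad w_t=z_t-z^*,\quad\eta=\gamma\sqrt n,\quad\xi_t=\sqrt nU_t,\quad S=\frac1{\sqrt n}\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$
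The optimality conditions of the projection read
$$\Delta_t:=z_{t+1}-z_t=\eta(Sz_t+\xi_t-\tau_t+\ell_t),\qquad\ell_t\ge0,\quad\langle\ell_t,z_{t+1}\rangle=0,\tag1$$
where $\tau_t$ is constant on each player's coordinates. Likewise $Sz^*=\tau^*-g$, where $\tau^*=\pm\sqrt n\,\nu$, and the *deficit* $g$ vanishes on $\mathcal S$ and is positive elsewhere.

We call $\pi=z^*+g$ the vector of *margins*. The *force* $f_t\ge0$ is the vector equal to $\ell_t$ on $\mathcal S$ and to $z_t$ off $\mathcal S$. The *dissipation* is
$$D_t=\langle\pi,f_t\rangle=\langle z^*,\ell_t\rangle+\langle g,z_t\rangle\ge0.$$

***Motion along the equilibrium face:*** Let $\mathcal T$ be the space of vectors supported on $\mathcal S$ whose entries sum to zero for each player. Let $P$ be the orthogonal projection onto $\mathcal T$, and let $M=PSP$, a skew-symmetric operator on $\mathcal T$.

Let $Ry$ be the vector that equals $y$ off $\mathcal S$, is constant on each $\mathcal S_i$, and sums to zero for each player. Set $By=P(y+SRy)$ and $p_t=Pw_t$. Then $w_t=p_t+Rf_t$, and (1) gives
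$$p_{t+1}=e^{\eta M}p_t+\eta Bf_t+\eta P\xi_t+\varepsilon_t,\qquad\varepsilon_t=(I+\eta M-e^{\eta M})p_t.\tag2$$
When $\|S\|\le3$ and $k\ge n/3$, we have $\|R\|,\|B\|\le C$ and $|\varepsilon_t|\le C\eta^2|p_t|$.

## IV. Analysis and Main Results

### A. Concentration and its sharpness

**Theorem 1.** *There are absolute constants $\theta_0,K>0$ such that, under Assumptions 1 and 2, the following holds w.h.p. for each fixed $\theta\in(0,\theta_0)$. For every step-size and oracle with $\gamma\sqrt n(1+\sigma^2)\le\theta$, every initial law, and every $N\ge1/(\theta\gamma\sqrt n)$,*
$$\frac1N\sum_{t<N}\mathbb E|X_t-x^*|_1\le\theta^{1/3}\log^K(1/\theta)\Big(1+\frac{\sqrt n\,\mathbb E|X_0-x^*|^2}{\theta\gamma N}\Big).$$
*In particular, in the Markovian case every invariant measure $\mu$ satisfies*
$$\int|x-x^*|_1\,d\mu\le\theta^{1/3}\log^K(1/\theta).$$

The left-hand side measures the strategies actually played, not their average. Since $\|A\|\approx2\sqrt n$, for bounded $\sigma$ the step-size may be a fixed multiple of $1/\|A\|$. From the uniform profile, $O(\theta^{-2})$ iterations then suffice, independently of $n$. Feedback from sampled pure actions is also covered, with $\sigma^2=18n$.

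**Theorem 2.** *The constants in Theorem 1 can be chosen so that the following also holds w.h.p. For the Gaussian oracle with $\sigma\ge1$ and $\gamma\sqrt n(1+\sigma^2)=\theta$, every invariant measure satisfies*
$$\mu\big(|x-x^*|_1\ge\theta^{1/3}\log^{-K}(1/\theta)\big)\ge\tfrac12.$$

The next statement shows that the limits $n\to\infty$ and $\theta\to0$ do not commute.

**Proposition 1.** *Fix a nondegenerate game with $k\ge2$ and a Gaussian oracle with $\sigma>0$. Then any invariant measures $\mu_\gamma$ satisfy $\liminf_{\gamma\to0}\int|x-x^*|_1\,d\mu_\gamma>0$.*

The proof of Theorem 1 has three parts. The dissipation is small on average (Proposition 2). Forces with small dissipation barely perturb the rotation $e^{tM}$ (Proposition 3). Finally, every orbit of that rotation gives a payoff advantage to many unused actions (Proposition 4), which is compatible with small dissipation only if the orbit is small.

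Throughout, $\theta$ is sufficiently small, and
$$\Lambda=\log(1/\theta),\quad L=\Lambda^5,\quad H=L^3,\quad Q=\lceil L^9\rceil,\quad T_0=\lceil\theta^{-1/3}/Q\rceil,\quad s=H/T_0.$$
Thus $s\asymp L^{12}\theta^{1/3}$, and $\eta+\eta\sigma^2\le\theta$. None of the high-probability events below depends on $\eta$ or on the oracle.

### B. The equilibrium of a Gaussian game

**Lemma 1.** *There is $\epsilon_0>0$ such that w.h.p. $\|S\|\le3$ and:*

*(a) If $|y|_1,|y'|_1\le4n$, then $|\langle Sy,y'\rangle|\le Cn\big(1+(|y|+|y'|)/\sqrt n\big)^{9/8}$.*

*(b) If $y\in\mathbb R^n$ and $|y|_1\le\epsilon_0\sqrt n|y|$, then $\sum_a(Ay)_a^+\ge cn|y|$. The same holds for $-A^\top$.*

*(c) $|z^*|\le C\sqrt n$.*

*Moreover, $\sqrt n\,\nu\to0$ in probability.*

*Proof.* The norm bound is standard. For (a), take $|y|,|y'|\le r\sqrt n$ with $r$ dyadic and $1\le r\le8\sqrt n$. By Chevet's inequality, the supremum has mean at most $Cnr\sqrt{\log(2+r)}$. It is $Cr^2\sqrt n$-Lipschitz in $A$, so it exceeds $Cnr^{9/8}$ with probability at most $2e^{-cn^{1/8}}$. A union bound over $r$ gives (a). Part (b) is the deviation inequality on $K_{\epsilon_0}$ with $h(y)=\sum y_a^+$.

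Next, apply Gordon's inequality to $-A$ on nonnegative unit vectors, with $\psi(y)=\epsilon|y|_1$. The right-hand side is $\mathbb E|(\mathsf g'+\epsilon\mathbf 1)^+|-\mathbb E|\mathsf g^+|+o(1)\ge c_\epsilon\sqrt n$. So w.h.p. every nonnegative unit vector $x$ has $\min_a(A^\top x)_a<\epsilon$. Hence $\nu\le\epsilon|x_1^*|$ and, symmetrically, $-\nu\le\epsilon|x_2^*|$.

Suppose that $|x_1^*|\ge|x_2^*|$; the other case is symmetric. If (b) applied to $x_1^*$, it would give $\nu\le-c|x_1^*|$, which is impossible for $\epsilon<c$. So $|x_1^*|\le1/(\epsilon_0\sqrt n)$, and $\sqrt n|\nu|\le\epsilon/\epsilon_0$. ∎

Let $\lambda_1,\dots,\lambda_{k-1}$ be the singular values of the off-diagonal block of $M$, so that $M$ has eigenvalues $\pm i\lambda_l$. Let $\mathcal G$ be the $\sigma$-field generated by $(\mathcal S,x^*,\nu,g)$.

**Lemma 2.** *The following hold, with limits in probability.*

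*(a) $k/n\to1/2$. For each player, the empirical laws of the margins on and off the support converge in Wasserstein-2 distance to nondegenerate half-normal laws.*

*(b) $\frac1n\sum_l\delta_{\lambda_l}$ converges weakly to the measure on $[0,\sqrt2]$ with mass $1/2$ and density proportional to $\sqrt{2-\lambda^2}$.*

*(c) Given $\mathcal G$, the blocks $A_{\mathcal S_1\mathcal S_2}$, $A_{\mathcal S_1^c\mathcal S_2}$ and $A_{\mathcal S_1\mathcal S_2^c}$ are independent. The components of the rows of the second block orthogonal to $x_2^*$ are independent standard Gaussians. The same holds for the columns of the third block and $x_1^*$. The law of the first block is invariant under left and right multiplication by rotations that fix $\mathbf 1$ and the corresponding $x_i^*$.*

*Proof.* Fix candidate supports $I,J$ of size $k\ge2$. Write $A_{IJ}$ in orthonormal bases whose first vector is $\mathbf 1/\sqrt k$. Let $\Gamma$ be its lower right block, and let $b,b'$ be the remainders of its first column and row.

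The strategies that equalize the opponent's payoffs are $x_1=(1,\alpha)/\sqrt k$ and $x_2=(1,\beta)/\sqrt k$, where $b=-\Gamma\beta$ and $b'=-\Gamma^\top\alpha$. With $\phi$ the standard Gaussian density, $(\alpha,\beta)$ has density
$$\mathbb E\big[(\det\Gamma)^2\phi(\Gamma\beta)\phi(\Gamma^\top\alpha)\big]\le\phi(0)^2\,(k-1)!\,\big[(1+|\alpha|^2)(1+|\beta|^2)\big]^{-(k-2)/2}.$$
To see the inequality, rotate $\alpha$ and $\beta$ onto the first axis. After tilting by the two Gaussian factors, the entries of $\Gamma$ are still independent and centered, with variances at most one. So the tilted mean of $(\det\Gamma)^2$ is at most $(k-1)!$.

When $x_1,x_2\ge0$, both $1+|\alpha|^2$ and $1+|\beta|^2$ are at most $k$. By the duplication formula, the density is then at most $Ck^3$ times a product of two multivariate Cauchy densities. That product corresponds to independent uniform directions for $x_1$ and $x_2$. Under it, positivity has probability $4^{-(k-1)}$, and given positivity each $x_i$ is a normalized vector of independent half-normals.

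Given $A_{IJ}$ with $\sqrt n|\nu|\le\epsilon$, the inequalities for actions outside $I,J$ hold with probability at most $4^{-(n-k)}e^{C\epsilon n}$. This last bound also covers $k=1$.

There are at most $4^n$ pairs $(I,J)$, and only an exponentially small fraction have $k/n$ away from $1/2$. In the half-normal model, a fixed deviation of the empirical law has exponentially small probability. A union bound with $\epsilon$ small, together with Lemma 1, proves (a) on the support. Given $\mathcal S$ and $A_{\mathcal S_1\mathcal S_2}$, each player's deficits are i.i.d. Gaussians with mean $o(1)$ and convergent variance, conditioned to be positive. This completes (a).

Part (b) follows from Fact 5 and a union bound over $(I,J)$.

For (c), the event that $(I,J)$ is the support depends on $A_{IJ}$ only through $(x_1,x_2,\nu)$, and on the other blocks only through their products with $x_1$ and $x_2$. The law of $A_{IJ}$ is invariant under rotations fixing $\mathbf 1$. Under these, $(x_1,x_2)$ is equivariant and $\nu$ is invariant. So the conditional law is invariant under the stabilizer of $(x_1,x_2)$. ∎

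### C. The dissipation budget

The usual energy estimate is not enough here, because $|z_t|/\sqrt n$ can be as large as $\sqrt{2n}$. The next proposition removes this dependence on the dimension.

**Proposition 2.** *W.h.p., for every $N$,*
$$\mathbb E|w_N|^2+\sum_{t<N}\eta\,\mathbb ED_t\le C\big(\mathbb E|w_0|^2+n\theta\eta N\big).$$

*Proof.* Let $J_t=2\eta\langle Sz_t+\xi_t,\Delta_t\rangle-|\Delta_t|^2$. By (1), for every $y\in n\mathcal X$,
$$|z_{t+1}-y|^2=|z_t-y|^2+2\eta\langle Sz_t+\xi_t,z_t-y\rangle-2\eta\langle\ell_t,y\rangle+J_t.\tag3$$
Taking $y=z_t$ shows that $J_t\ge0$. Completing squares gives
$$J_t\le\eta^2|Sz_t+\xi_t|^2,\qquad J_t\le2\eta\langle Sz_t,z_{t+1}\rangle+\eta^2|\xi_t|^2.\tag4$$
Taking $y=z^*$ gives
$$|w_{t+1}|^2=|w_t|^2-2\eta D_t+2\eta\langle\xi_t,w_t\rangle+J_t.\tag5$$
It therefore suffices to bound $\sum\mathbb EJ_t$. We split time into episodes, and describe one starting from a given $z_0$, with $r=|z_0|/\sqrt n$. Let $r_*$ be a large constant.

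If $r\le r_*$, the episode is one step. By (4) and (5), $\mathbb E|w_1|^2+\mathbb EJ_0\le|w_0|^2+Cn\theta\eta$.

If $r>r_*$, the episode has $m=\lceil r^{1/4}/\eta\rceil$ steps. Put $T=m\eta$ and $\delta^2=\max_{t\le m}\mathbb E|z_t-z_0|^2/n$. From (3) with $y=z_0$, (4) and Lemma 1(a), we get $\delta^2\le CT(r+\delta)^{9/8}$. Hence $\delta\le Cr^{11/16}$. By skew-symmetry,
$$\langle Sz_t,z_{t+1}\rangle=\langle Sz_0,\Delta_t\rangle+\langle S(z_t-z_0),z_{t+1}-z_0\rangle.$$
The first term telescopes, so (4) and Lemma 1(a) yield
$$\sum_{t<m}\mathbb EJ_t\le Cn\big(r^{9/8}+T(1+\delta)^{9/8}\big)\le CnTr^{7/8}.$$

Suppose that the second player's part of $z_0$ has the larger norm; the other case is symmetric. Let $y_1$ spread mass $n$ uniformly over the positive entries of $Az_{0,2}$, and let $y_2=z_2^*$. By Lemma 1(b) and $\|S\|\le3$, there are at least $cn$ such entries. So $|y|\le C\sqrt n$ and $\langle Sz_0,y\rangle\ge cnr$. Sum (3) for this $y$, and then replace $y$ by $z^*$ in the two squared distances, at a cost $Cn\delta$. This gives
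$$\mathbb E|w_m|^2-|w_0|^2\le-2nT(cr-C\delta)+CnTr^{7/8}+Cn\delta.$$
For $r_*$ large, it follows that $\mathbb E|w_m|^2+\sum_{t<m}\mathbb EJ_t\le|w_0|^2$.

Summing over all episodes that start before $N$, and using $J_t\ge0$, gives $\sum_{t<N}\mathbb EJ_t\le\mathbb E|w_0|^2+Cn\theta\eta N$. ∎

### D. The effect of the forces

Let $f=(f_a)_{a\le2n}$ be a vector of finite signed measures on $[0,1/\theta]$. Define
$$\Phi f=\int e^{-tM}Bf(dt),\qquad\|f\|_q=\Big(\sum_{a}\sum_{j\in\mathbb N}|f_a|\big([j,j+1)\big)^q\Big)^{1/q},\qquad[f]=\|f\|_2+\frac{\|f\|_1}{\sqrt n}.$$
The next result says that sparse forces can neither resonate with the rotation nor, if they are nonnegative, cancel each other. It holds for all forces at once, so they may depend on $A$ and move between actions over time.

**Proposition 3.** *W.h.p., for every such $f$,*
$$|\Phi f|\le L[f],\qquad\text{and, if }f\ge0,\qquad\|f\|_2\le L\big(|\Phi f|+\|f\|_1/\sqrt n\big).\tag6$$

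*Proof. Step 1: Reductions.* Move the mass of $f$ to the left endpoints of cells of length $1/\lceil\theta^{-4}\rceil$. This does not increase the two norms, and it preserves them if $f\ge0$. Expand the exponential in each of the $O(\theta^{-5})$ cells and apply Cauchy–Schwarz over the cells. This shows that $\Phi f$ changes by at most $C\theta^{3/2}\|f\|_2$. So we may assume that $f$ lives on this grid.

Let $P^\circ$ project onto the vectors of $\mathcal T$ whose two parts are orthogonal to $x_1^*$ and $x_2^*$ respectively. Put $B^\circ y=P^\circ(y_{\mathcal S}+Sy_{\mathcal S^c})$, and define $\Phi^\circ$ using $B^\circ$.

By Lemma 2, column $a$ of $B-B^\circ$ has norm at most $C(1+\pi_a+|\mathsf g_a|)/\sqrt n$, with independent standard Gaussians $\mathsf g_a$. By Lemma 2(a), w.h.p. the columns of norm above $\Lambda/\sqrt n$ have total squared norm at most $Ce^{-c\Lambda^2}$. Therefore
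$$|\Phi f-\Phi^\circ f|\le\Lambda\|f\|_1/\sqrt n+\theta\|f\|_2.\tag7$$

We also have, w.h.p., for all $y$,
$$c|y|-C|y|_1/\sqrt n\le|B^\circ y|\le C|y|.\tag8$$
For the lower bound, it suffices to consider unit vectors with $|y|_1\le\epsilon\sqrt n$ and to expand $|B^\circ y|^2$. By Lemma 2(a), $|P^\circ y_{\mathcal S}|\approx|y_{\mathcal S}|$. By Lemma 2(c) and the deviation inequality, $|P^\circ Sy_{\mathcal S^c}|\approx|y_{\mathcal S^c}|/\sqrt2$. By Chevet's inequality, the cross term is close to zero. All three errors are uniform in $y$ and tend to zero with $\epsilon$.

*Step 2: Spectral coordinates.* By Lemma 2(c), we may write the singular vectors of $M$ as $O_1\alpha_l$ and $O_2\beta_l$. Here $O_1,O_2$ are independent Haar rotations of the two parts of the range of $P^\circ$. They are independent of $B^\circ$ and $(\lambda_l,\alpha_l,\beta_l)$, on which we condition. Define
$$\zeta_l(y)=\langle O_1\alpha_l,y_1\rangle+i\langle O_2\beta_l,y_2\rangle,$$
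extended complex-linearly. With $\hat f(\lambda)=\int e^{i\lambda t}f(dt)$, put
$$y^l=B^\circ\hat f(\lambda_l),\qquad F_l=\sqrt n|\zeta_l(y^l)|,\qquad G_l=|y^l|.$$
Write $\|F\|^2=\frac1n\sum F_l^2$, and similarly for $G$. Then $\|F\|=|\Phi^\circ f|$.

A Gaussian majorant gives $\int_0^2|\hat f|^2\le C\|f\|_2^2$. For $f\ge0$, positivity of the Fejér kernel gives
$$2\int_0^1|\hat f|^2\ge\int(1-|\lambda|)^+|\hat f|^2\ge c\|f\|_2^2.$$
The function $|\hat f|^2/\|f\|_2^2$ is bounded and Lipschitz, with constants depending only on $\theta$. So Lemma 2(b) and (8) imply
$$\|G\|\le C\|f\|_2,\qquad\text{and, if }f\ge0,\qquad\|G\|\ge c\|f\|_2-C\|f\|_1/\sqrt n.\tag9$$
It remains to compare $F$ with $G$.

*Step 3: Sparse forces.* Fix a dyadic $\kappa\in[\theta^{10},1/4]$ and let $q=\lceil\kappa n/\Lambda^2\rceil$. Consider the sums $f'$ of $q$ signed unit masses on the grid. There are at most $e^{C\Lambda q}\le e^{C\kappa n/\Lambda}$ of them. We claim that w.h.p., for each such $f'$, the associated sequences $F',G'$ satisfy:

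(i) At most $\kappa n/8$ indices have $F_l'>\Lambda G_l'$.

(ii) Among the $\lceil\kappa n/2\rceil$ indices with the largest $G_l'$, at least half have $F_l'\ge c_0G_l'$.

Write $F_l'=\varrho_lG_l'$, where $\varrho_l=\sqrt n|\zeta_l(d_l)|$ for unit vectors $d_l$ that do not depend on $(O_1,O_2)$. Since the $\alpha_l$ are orthonormal, as are the $\beta_l$, the vector $\varrho/\sqrt n$ is a $C$-Lipschitz function of $(O_1,O_2)$. Each $\varrho_l$ is sub-Gaussian. Moreover, $\mathbb P(\varrho_l\le t)\le Ct$, except for the $O(1)$ indices at which $P^\circ\alpha_l$ or $P^\circ\beta_l$ has norm below $1/2$.

The function $|(\varrho-\Lambda/2)^+|/\sqrt n$ has mean at most $Ce^{-c\Lambda^2}$, and it exceeds $c\Lambda\sqrt\kappa$ if (i) fails. The norm of $(2c_0-\varrho)^+/\sqrt n$ over the indices in (ii) has mean at most $Cc_0^{3/2}\sqrt\kappa+o(1)$, and it is at least $c_0\sqrt\kappa/2$ if (ii) fails. For a small absolute $c_0$, concentration bounds each failure probability by $2e^{-c\kappa n}$. A union bound proves the claim.

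*Step 4: Sampling.* W.h.p., every column $b$ of $B^\circ$ satisfies
$$\Big(\frac1n\sum_l|\sqrt n\,\zeta_l(b)|^\Lambda\Big)^{1/\Lambda}\le C\sqrt\Lambda.$$
Indeed, the mean obeys this bound, and the Lipschitz constant is $Cn^{1/2-1/\Lambda}$.

Given $f$ with $\|f\|_1=1$, let $f'$ be the average of $q$ independent signed masses drawn from $|f|$. By symmetrization and the Khintchine–Kahane inequality,
$$\mathbb E\,\frac1n\sum_l\big(|F_l-F_l'|^\Lambda+|G_l-G_l'|^\Lambda\big)\le(C\Lambda/\sqrt q)^\Lambda.$$
So, for some $f'$, both differences are at most $E_\kappa=\Lambda^3/\sqrt{\kappa n}$ outside a set of at most $(C/\Lambda)^\Lambda n\le\kappa n/16$ indices.

Let $F^\downarrow(\kappa)$ be the $\lceil\kappa n\rceil$-th largest entry of $F$, and similarly for $G$. Properties (i) and (ii), which are invariant under scaling of $f'$, give
$$F^\downarrow(\kappa)\le\Lambda G^\downarrow(\kappa/2)+2\Lambda E_\kappa,\qquad G^\downarrow(\kappa)\le CF^\downarrow(\kappa/8)+CE_\kappa.\tag{10}$$

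*Step 5: The largest entries.* Since $G_l\le C\theta^{-1/2}\|f\|_2$, the largest $\lceil2\theta^{10}n\rceil$ entries of $G$ contribute at most $\theta\|f\|_2$ to $\|G\|$.

For $F$, consider all unit vectors $\varphi$ in the span of any $\lceil2\theta^{10}n\rceil$ pairs of singular vectors. Their coefficient vectors have a $\theta^5$-net of size $e^{C\theta^{10}\Lambda n}$. For fixed coefficients, the norm of the vector with entries $\big(|(B^{\circ\top}\varphi)_a|-\Lambda/\sqrt n\big)^+$ has mean at most $Ce^{-c\Lambda^2}$. It exceeds $\theta^4/2$ with probability at most $2e^{-c\theta^8n}$. Hence w.h.p. it is at most $\theta^4$ for all such $\varphi$.

Each of these spans is invariant under $e^{tM}$. Summing over the grid gives
$$|\langle\varphi,\Phi^\circ f\rangle|\le\Lambda\|f\|_1/\sqrt n+C\theta^{3/2}\|f\|_2.$$
This bounds the contribution of the largest entries of $F$ to $\|F\|$.

Finally, square (10), multiply by $\kappa$, and sum over the $O(\Lambda)$ dyadic levels. By homogeneity,
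$$\|F\|\le C\Lambda\|G\|+\mathrm{err},\qquad\|G\|\le C\|F\|+\mathrm{err},$$
where $\mathrm{err}=C\Lambda^{9/2}\|f\|_1/\sqrt n+C\theta\|f\|_2$. Together with (7) and (9), this proves (6). ∎

### E. Unused actions detect every orbit

By Lemma 2(a), w.h.p. we can choose, $\mathcal G$-measurably, $2\lfloor csn\rfloor\le sn$ actions of each player with deficit in $[s,2s]$. We call them *observers* and denote their set by $\mathcal O$. A *selection* is the indicator vector of a set containing exactly half of each player's observers.

**Proposition 4.** *W.h.p., for every $\varphi\in\mathcal T$ there are selections $u^1,\dots,u^{T_0}$ such that*
$$\sum_{j=1}^{T_0}\langle u^j,Se^{jM}\varphi\rangle\ge\frac{cH}{L}\sqrt n\,|\varphi|.$$

*Proof.* Let $h(\psi)=(S\psi)_{\mathcal O}$, and let $\bar h(\psi)$ be this vector after subtracting each player's average. Let $P^*$ project each player's part orthogonally to $x_i^*$. By Lemma 2(c), for $\psi\in\mathcal T$,
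$$h(\psi)=n^{-1/2}(\Gamma_1P^*\psi_2,\Gamma_2P^*\psi_1)+\text{a vector with entries }O(s|\psi|/\sqrt n).\tag{11}$$
Given $\mathcal G$, the $\Gamma_i$ are standard Gaussian and independent of $M$. By Lemma 1(c), the angle between $x_i^*$ and $\mathbf 1$ stays away from a right angle, so $|P^*\psi|\ge c|\psi|$ on $\mathcal T$.

For each $T_0$-th root of unity $\omega$, put $W_\omega=\sum_{j=1}^{T_0}\omega^{-j}e^{jM}$. Let $d_\omega$ be the operator that multiplies the eigenvector of $M$ with eigenvalue $i\lambda$ by $\max(|e^{i\lambda}-\omega|,1/T_0)$. On each eigenvector, $|W_\omega|\le2d_\omega^{-1}$. By Lemma 2(b),
$$\operatorname{tr}d_\omega^{-1}\le C\Lambda n,\qquad\operatorname{tr}d_\omega^{-2}\le CT_0n.$$
Apply the deviation inequality to the real and imaginary parts of the ellipsoid $|d_\omega^{1/2}\psi|\le1$. W.h.p., for all $\omega$ and all complex $\psi$,
$$|\bar h(\psi)|\ge c\sqrt s|\psi|-C\sqrt\Lambda\,|d_\omega^{1/2}\psi|.$$

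Let $y$ be the measure with mass $\bar h(e^{jM}\varphi)$ at time $j$. Take $\psi=W_\omega\varphi$ and use Parseval's identity, noting that $T_0^{-1}\sum_\omega d_\omega^{-1}\le C\Lambda$. We obtain
$$\|y\|_2\ge(c\sqrt H-C\Lambda)|\varphi|\ge c\sqrt H|\varphi|.$$

The masses of $y$ sum to zero for each player, so $B$ acts on them as $PS$. By (6),
$$\|y\|_2^2=-\langle\Phi y,\varphi\rangle\le L\big(\|y\|_2+\|y\|_1/\sqrt n\big)|\varphi|.$$
Since $\sqrt H=L^{3/2}$, it follows that $\|y\|_1\ge cH\sqrt n|\varphi|/L$.

Let $u^j$ select the larger half of each player's entries of $h(e^{jM}\varphi)$. The sum of the larger half of a list equals half its total plus half its $\ell^1$ distance from a median. That distance is at least half the $\ell^1$ distance from the mean. Hence
$$\sum_j\langle u^j,Se^{jM}\varphi\rangle\ge\tfrac14\|y\|_1-\tfrac12|\langle\mathbf 1,h(W_1\varphi)\rangle|.$$
By (11), the last inner product is $\langle\mathsf n,W_1\varphi\rangle+O(sH\sqrt n|\varphi|)$, where $\mathsf n$ is centered Gaussian with covariance at most $sI$ and is independent of $M$. We have $\mathbb E|W_1^\top\mathsf n|^2\le CsT_0n=CHn$. So w.h.p. this term is at most $C\sqrt{Hn}|\varphi|$ for all $\varphi$, which is negligible compared with $\|y\|_1$. ∎

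### F. Proof of Theorem 1

Let $m=\lceil(T_0+1)/\eta\rceil$. A *short window* consists of $m$ consecutive steps. A *long window* consists of $Qm$ steps, and has duration $T=Qm\eta\asymp\theta^{-1/3}$. To a window we associate the measure $f\ge0$ that has mass $\eta f_t$ at time $t\eta$, counting steps from the window's start.

Write $\operatorname{Av}$ for expectation averaged over starting steps $0,\dots,N-1$, and set
$$\rho=\frac{\operatorname{Av}|p_t|}{\sqrt n},\qquad\chi=1+\frac{\mathbb E|w_0|^2}{n\theta\eta N}.$$
Since $\eta N\ge1/\theta$, Proposition 2 gives, for every shift $0\le j\le2Qm$,
$$\operatorname{Av}D_{t+j}\le Cn\theta\chi,\qquad\big|\operatorname{Av}|p_{t+j}|-\sqrt n\rho\big|\le C\sqrt n\,\theta^{2/3}\chi.\tag{12}$$

*Step 1: The forces in a long window.* Let $s'=c\theta^{1/3}/L^2$ with $c$ small. By Lemma 2(a), at most $Cs'n$ actions have margin below $s'$. Applying Cauchy–Schwarz to these actions, and the definition of $D_t$ to the others, gives
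$$\|f\|_1\le\frac{\sqrt n}{2L}\|f\|_2+\frac1{s'}\sum_t\eta D_t.$$
The second inequality of (6) now yields
$$[f]\le CL\Big(|\Phi f|+\frac1{s'\sqrt n}\sum_t\eta D_t\Big).$$
Iterating (2), we see that $|\Phi f|$ is at most the sum of $|p|$ at the two ends of the window, of $\sum|\varepsilon_t|$, and of the norm of a martingale whose second moment is at most $n\theta T$. With (12), this gives
$$\operatorname{Av}[f]_{\rm long}\le C\sqrt n\,(L\rho+L^3\theta^{1/3}\chi).\tag{13}$$
By Cauchy–Schwarz, the mean of $[f]$ over the $Q$ short windows that form a long window is at most $CQ^{-1/2}[f]_{\rm long}$.

*Step 2: A test function.* Consider a short window, indexed from $0$. Let $\wedge(t)=(1-|t|)^+$ and $\varphi=\int\wedge(t)e^{tM}p_0\,dt$. Since $\|M\|\le3$, we have $|\varphi|\ge c|p_0|$. Take the selections of Proposition 4 for $\varphi$ and define
$$u_t=\sum_{j=1}^{T_0}\wedge(t\eta-j)u^j,\qquad\mathcal I=\sum_{t<m}\eta\langle u_t,Sw_t\rangle.$$
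The vectors $u_t$ are $\mathcal F_0$-measurable and nonnegative, with $u_0=u_m=0$. We estimate $\mathbb E\mathcal I$ in two ways.

*Step 3: Upper bound on $\mathbb E\mathcal I$.* Let $c_t\in[0,s]$ be the sum of either player's entries of $u_t$, divided by $n$. It is deterministic, and $\sum_t|c_t-c_{t-1}|\le2s$. The vector $q_t=u_t-c_tz^*$ sums to zero for each player. Pair it with (1), using $\langle u_t,\ell_t\rangle\ge0$ and $\langle z^*,Sw_t\rangle=\langle g,z_t\rangle$. This gives
$$\eta\langle u_t,Sw_t\rangle\le\langle q_t,\Delta_t\rangle+\eta\langle u_t,g\rangle+\eta c_tD_t-\eta\langle q_t,\xi_t\rangle.$$
The last term has mean zero, and $\langle u_t,g\rangle\le2s^2n$.

We sum the first term by parts. The entries of $u_t-u_{t-1}$ are at most $\eta$ in size, and $\sum_{a\in\mathcal O}z_{t,a}\le D_t/s$. Also $|\langle z^*,w_t\rangle|\le C\sqrt n|p_t|+Cn$. Therefore
$$\mathbb E\mathcal I\le\frac Cs\sum_{t\le m}\eta\,\mathbb ED_t+CsHn+C\sqrt n\sum_{t=1}^m|c_t-c_{t-1}|\,\mathbb E|p_t|.\tag{14}$$

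*Step 4: Lower bound on $\mathbb E\mathcal I$.* By (2),
$$w_t=e^{t\eta M}p_0+p_t^\xi+p_t^\varepsilon+Rf_t+p_t^f,\qquad p_t^f=e^{(t-1)\eta M}\Phi(f|_{[0,t\eta)}),$$
where $p^\xi$ and $p^\varepsilon$ are the responses to the noise and to $\varepsilon$. We bound the contribution of each term to $\mathcal I$.

- The first term contributes at least $cH\sqrt n|p_0|/L$, by Proposition 4. The Riemann sum error is $O(\eta T_0\sqrt{sn}|p_0|)$, which is negligible.
- The term $p^\xi$ contributes zero in expectation, because $u_t$ is $\mathcal F_0$-measurable.
- The term $p^\varepsilon$ contributes at most $CT_0\sqrt{sn}\sum_{t<m}\eta^2|p_t|$ in absolute value.
- The term $Rf_t$ contributes $\sum_j\langle u^j,SR\int\wedge(t-j)f(dt)\rangle$, which is at most $C\sqrt{Hn}\|f\|_2$ in absolute value.
- The term $p^f$ contributes at most $C\Lambda L^2H\sqrt n[f]$ in absolute value, as we now show.

By (6), $|p_t^f|\le L[f]$. For $p\in\mathcal T$, the definition of $B$ gives $\langle u_t,Sp\rangle=-\langle Bu_t,p\rangle+O(s\sqrt n|p|)$. So, up to an error $CLH\sqrt n[f]$, we must bound
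$$\sum_{t'<t}\big\langle e^{-t\eta M}B\,\eta u_t,\ e^{-\eta M}e^{-t'\eta M}B\,\eta f_{t'}\big\rangle.$$
Pairs whose times lie in the same unit interval contribute at most
$$C\sqrt{sn}\,L\sum_j[f|_{[j,j+1)}]\le CL\sqrt{Hn}[f].$$
A dyadic decomposition splits the remaining pairs into $O(\Lambda)$ families. Each family is a union of products $I\times I'$ of intervals with integer endpoints, in which the $I$ are disjoint and so are the $I'$. Let $u$ be the measure with masses $\eta u_t$, so that $[u]\le CH\sqrt n$. By (6) and Cauchy–Schwarz, each family contributes at most
$$L^2\sum[u|_I][f|_{I'}]\le CL^2[u][f].$$
This proves the last item.

*Step 5: Conclusion.* Combining Step 4 with (14), every short window satisfies
$$\frac{cH}L\sqrt n\,\mathbb E|p_0|\le\frac Cs\sum_{t\le m}\eta\,\mathbb ED_t+CsHn+C\Lambda L^2H\sqrt n\,\mathbb E[f]+\sqrt n\sum_{t\le m}a_t\mathbb E|p_t|.$$
The weights $a_t\ge0$ are deterministic, and $\sum a_t\le C(s+\sqrt s\,\eta T_0^2)\le\theta^{1/4}$.

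Average this inequality over the short windows of a long window, and then over starting steps. By (12) and (13),
$$\rho\le CL\Big(\theta^{1/3}\chi+s+\frac{\Lambda L^2}{\sqrt Q}\big(L\rho+L^3\theta^{1/3}\chi\big)+\theta^{1/4}\rho\Big).$$
Since $\Lambda L^4/\sqrt Q\le\Lambda^{-3/2}$, the terms in $\rho$ on the right can be absorbed. Therefore
$$\rho\le CL^{13}\theta^{1/3}\chi,\qquad\operatorname{Av}[f]_{\rm long}\le L^{15}\sqrt n\,\theta^{1/3}\chi.\tag{15}$$

Finally, let $o_t\le2n$ be the mass of $z_t$ outside $\mathcal S$. Then $|w_t|_1\le\sqrt{2n}|p_t|+2o_t$, and
$$\operatorname{Av}o_t\le\frac{\operatorname{Av}\|f\|_{1,\rm long}}T+\frac{2nT}{\eta N}\le CL^{15}n\theta^{2/3}\chi.$$
Since $|X_t-x^*|_1=|w_t|_1/n$, the first claim follows. For the second, take $X_0\sim\mu$ and let $N\to\infty$. ∎

### G. Lower bounds

*Proof of Theorem 2.* Run the stationary chain, for which (15) holds with $\chi=1$. Consider a window of $m_1=\lceil T_1/\eta\rceil$ steps, where $T_1=\theta^{-1/3}L^{-40}$. By (2),
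$$p_{m_1}=e^{m_1\eta M}p_0+Z+p^f+p^\varepsilon.$$
The noise term $Z$ is independent of $p_0$ and has law $N(0,\alpha^2P)$, where $\alpha^2=m_1\eta^2\sigma^2/2$. Since $\sigma\ge1$, we have $\alpha\asymp\theta^{1/3}L^{-20}$. Stationarity and (15) give, on this window,
$$\mathbb E\|f\|_1\le C\alpha nL^{-5},\qquad\mathbb E\|f\|_2\le\sqrt n,\qquad\mathbb E|p_t|\le\sqrt n,\qquad\mathbb E|p^\varepsilon|\le C\theta^{2/3}\sqrt n.$$

Let $b_a$ be column $a$ of $B$, and let $Y_a(t)=\langle Z,e^{tM}b_a\rangle$. Both $Y_a(t)$ and $Y_a'(t)$ are Gaussian with standard deviation at most $C\alpha$. Put
$$E_a=\sup_{0\le t\le T_1+1}(|Y_a(t)|-\alpha\Lambda)^+.$$
Then
$$E_a^2\le\big((|Y_a(0)|-\alpha\Lambda)^+\big)^2+2\int_0^{T_1+1}(|Y_a|-\alpha\Lambda)^+|Y_a'|\,dt,$$
so $\mathbb E|E|^2\le CnT_1\alpha^2e^{-c\Lambda^2}\le n\alpha^2\theta^4$.

Since $Z_a=Y_a(0)$ for $a\in\mathcal S$, we have
$$|\langle Z,p^f\rangle|\le\alpha\Lambda\|f\|_1+C\sqrt{T_1}|E|\,\|f\|_2,\qquad\langle Z,p_{m_1}\rangle\le\alpha\Lambda|p_{m_1}|_1+|E||p_{m_1}|.$$
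Moreover, $\mathbb E|\langle Z,e^{m_1\eta M}p_0\rangle|\le\alpha\sqrt n$, and $|Z|^2/(\alpha^2n)\to1$ in probability.

Apply Markov's inequality to each of the quantities bounded in mean above. For small $\theta$ and large $n$, with probability at least $1/2$ we have $|Z|^2\ge\alpha^2n/2$ and
$$|\langle Z,e^{m_1\eta M}p_0+p^f+p^\varepsilon\rangle|+|E||p_{m_1}|\le\alpha^2n/4.$$
On this event, $|p_{m_1}|_1\ge\alpha n/(4\Lambda)$. Since $|p_{m_1}|_1\le2|w_{m_1}|_1$, the theorem follows. ∎

*Proof of Proposition 1.* Here the constants may depend on $A$ and $\sigma$. In stationarity, (4) and (5) give $\mathbb ED_t\le C\eta$. All margins are positive, so $\mathbb E|f_t|_1\le C\eta$.

Iterate (2) for $\lceil\epsilon/\eta^2\rceil$ steps, with $\eta^2\le\epsilon$. The terms in $f$ and $\varepsilon$ have mean norm at most $C\epsilon$. The Gaussian term has mean norm at least $c\sqrt\epsilon$, because $\mathcal T\ne\{0\}$. Hence $2\mathbb E|p_0|\ge c\sqrt\epsilon-C\epsilon$, which is positive for a small fixed $\epsilon$. ∎

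## V. Concluding remarks

In large square Gaussian zero-sum games, the projection step alone makes constant step-size gradient play concentrate at equilibrium. The scale is at most $\theta^{1/3}$ up to logarithms, and this is attained by isotropic Gaussian noise. It lies between the square-root bound of strongly monotone games and the absence of concentration in a fixed game.

The result is asymptotic: we have not quantified how large $n$ must be in terms of $\theta$, and the logarithmic powers are far from optimized. Rotational invariance of the payoff matrix is used in an essential way, so other payoff distributions remain open.

## References

[1] K. Lotidis, P. Mertikopoulos, N. Bambos, and J. Blanchet, "Invariance and concentration properties of gradient-based learning in games."

[2] E.-V. Vlatakis-Gkaragkounis, A. Giannou, Y. Chen, and Q. Xie, "Stochastic methods in variational inequalities: Ergodicity, bias and refinements," in *AISTATS*, 2024.

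[3] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[4] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[5] J. Zhang, C. Mao, and D. Mukherjee, "Scaling limits of constant-stepsize SGD at flat minima," arXiv:2607.16384, 2026.

[6] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *SODA*, 2018.

[7] J. P. Bailey and G. Piliouras, "Multiplicative weights update in zero-sum games," in *EC*, 2018.

[8] J. P. Bailey, S. G. Nagarajan, and G. Piliouras, "Stochastic multiplicative weights updates in zero-sum games," arXiv:2110.02134, 2021.

[9] K. Lotidis, P. Mertikopoulos, N. Bambos, and J. Blanchet, "Multi-agent learning under uncertainty: Recurrence vs. concentration," arXiv:2512.08132, 2025.

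[10] C. J. Li, Y. Yu, N. Loizou, G. Gidel *et al.*, "On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging," arXiv:2107.00464, 2021.

[11] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," in *NeurIPS*, 2023.

[12] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," in *NeurIPS*, 2024.

[13] J. Berg and A. Engel, "Matrix games, mixed strategies, and statistical mechanics," *Phys. Rev. Lett.*, vol. 81, 1998.

[14] W. G. Faris and R. S. Maier, "The value of a random game: The advantage of rationality," *Complex Systems*, vol. 1, 1987.

[15] J. Jonasson, "On the optimal strategy in a random game," *Electron. Commun. Probab.*, vol. 9, 2004.

[16] D. Aldous and A. G. Percus, "Scaling and universality in continuous length combinatorial optimization," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

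[17] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *SODA*, 2016.

[19] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, 2004.

[20] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Solutions of discrete, two-person games," in *Contributions to the Theory of Games I*, 1950.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[23] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[24] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.
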